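# The Limits of Flow IV: A Sharp Treatment-Dimension Threshold for Counterfactual Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables (IVs) offer a route to counterfactual inference under hidden confounding. The Flow IV method of Braun et al. (2025) fits an invertible treatment function and a triangular monotone outcome function, and relies on every exact fit giving the true counterfactuals. We determine how far this guarantee can extend. Under common support and completeness, counterfactuals in smooth flow models are identified for treatments of dimension at most two. Identification fails in every higher dimension. We construct two models with the same observed distribution and the same noise distribution, such that the treatment affects nobody in the first and everybody in the second. The threshold has an algebraic cause. Two exact fits differ by a Lie group, completeness forces this group to be perfect, and the smallest nontrivial possibility is the universal cover of $\mathrm{SL}_2(\mathbb R)$. In dimension two, completeness cannot be weakened to bounded completeness.

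## 1. Introduction

Many interventions have several components. A patient receives doses of several drugs, and a region receives several kinds of aid. Decisions about one patient or region depend on what would have happened under a different combination. When the observed combinations are confounded, such counterfactual questions are often approached with an instrument.

Braun et al. (2025) propose Flow IV for this task. It fits normalizing flows for the treatment, the outcome and their dependent noise terms. Its justification is an identifiability theorem for triangular monotone outcome functions, stated for treatments of any dimension.

The proof of that theorem conditions the true and the fitted outcome noise on the same treatment noise. The method, however, learns its own treatment flow. For a scalar treatment this makes no difference, because the conditional rank of the treatment recovers the noise. For a vector treatment, the learned noise can differ from the true noise by a measure-preserving map that depends on the instrument. Consistency of Flow IV therefore requires identification when the treatment flow is also unknown.

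In this paper, we settle that question under two strong conditions on the instrument, common support and completeness. Counterfactuals are identified with one or two treatments, whatever the dimension of the outcome. With three or more treatments, even the existence of a causal effect is not identified.

Section 2 defines the model and reviews earlier work. Section 3 states the results, Section 4 builds the counterexample, and Section 5 discusses its scope. Proofs are in Appendix A.

## 2. Background and Related Work

We first describe the model class and then compare it with those for which identification is known.

### 2.1 Problem Setup

Smooth means $C^\infty$. A family of maps is smooth if it is jointly smooth in its index and argument. Products of maps denote composition.

Let $\mathcal T$ be the group of diffeomorphisms of $\mathbb R^n$ whose $i$-th component depends only on the first $i$ coordinates and increases in the $i$-th. Decreasing components can be covered by reflecting noise coordinates.

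A **flow model** for an instrument $Z\in\mathbb R^k$, a treatment $A\in\mathbb R^m$ and an outcome $Y\in\mathbb R^n$ is

$$A=F_Z(V),\qquad U=N_V(\varepsilon),\qquad Y=f_A(U),$$

with the following properties.

1. $Z$, $V$ and $\varepsilon$ are independent. The first two have smooth positive densities on $\mathbb R^k$ and $\mathbb R^m$, and $\varepsilon$ is standard normal on $\mathbb R^n$.
2. $(F_z)$ is a smooth family of diffeomorphisms of $\mathbb R^m$, and $(N_v)$ and $(f_a)$ are smooth families in $\mathcal T$.
3. $A$ has moments of all orders. The functions $f_a(u)$ and $f_a^{-1}(u)$ and their first derivatives grow at most polynomially in $(a,u)$.

The maps $N_v$ describe the confounding between the treatment noise $V$ and the outcome noise $U$. This is a smooth version of the model that Flow IV fits. It satisfies both assumptions of Braun et al. (2025): triangular monotonicity and positivity of the density of $A$ given $Z$.

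A unit observed at $(a,y)$ has counterfactual outcome $f_{a'}f_a^{-1}(y)$ under treatment $a'$. Two models are **observationally equivalent** if they give the same law of $(Z,A,Y)$. Counterfactuals are **identified** in a class of models if observationally equivalent members always have the same counterfactuals.

### 2.2 Related Work

For separable outcome functions, completeness gives identification in every dimension (Newey and Powell, 2003). For monotone nonseparable functions, Chernozhukov and Hansen (2005) use a weighted completeness condition whose weights depend on the competing function. Chen et al. (2014) prove local identification on restricted neighbourhoods. Nasr-Esfahany et al. (2023) treat discrete treatments and instruments.

Control function methods instead restrict the treatment function so that its noise can be recovered. Imbens and Newey (2009), Torgovitsky (2015), D'Haultfœuille and Février (2015) and Holovchak et al. (2025) take each treatment to be monotone in its own scalar noise. Gunsilius (2023) allows cyclically monotone treatment functions. We allow every diffeomorphism, so the noise cannot be recovered in this way.

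It is known that measure-preserving maps obstruct the recovery of multivariate noise (Hyvärinen and Pajunen, 1999; Benkard and Berry, 2006). Our question is whether this ambiguity can pass into a monotone outcome function that does not depend on the instrument.

Closest in spirit, Braun et al. (2026) describe counterfactual ambiguity through a symmetry group when an adjustment variable is observed. Their symmetries preserve each conditional outcome law, so the only triangular increasing one is the identity. Our adjustment variable is latent, and our symmetries permute the conditional laws.

## 3. Identifiability of the Outcome Function

Positivity alone cannot suffice, since it allows an instrument that moves only one of several treatments. We therefore grant two stronger conditions.

**Assumption 1 (Common Support).** For all $a,v\in\mathbb R^m$ there is a $z$ with $F_z(v)=a$.

This is a pointwise form of the condition of Imbens and Newey (2009), and it is the property used in the proof of Braun et al. (2025). It does not follow from positivity, as $A=\tanh Z+V$ shows.

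**Assumption 2 (Completeness).** If $\mathbb E|\varphi(A)|<\infty$ and $\mathbb E[\varphi(A)\mid Z]=0$, then $\varphi(A)=0$ almost surely.

*Bounded completeness* requires this only for bounded $\varphi$.

Given two flow models, mark the second with tildes and put

$$\gamma_a=f_a^{-1}\,\tilde f_a\,\tilde f_0^{-1}\,f_0 .$$

Their **discrepancy group** $\Gamma\subset\mathcal T$ is the group generated by all $\gamma_a$. It is trivial exactly when the two models have the same counterfactuals. A Lie algebra $\mathfrak g$ is *perfect* if $[\mathfrak g,\mathfrak g]=\mathfrak g$.

**Theorem 1 (Identifiability).** *Consider two observationally equivalent flow models, both with common support.*

1. *If $m=1$, they have the same counterfactuals.*
2. *If the instrument is complete, then $\Gamma$ is a contractible Lie group of dimension at most $m$ with a perfect Lie algebra. In particular, the counterfactuals agree if $m=2$. If $m\in\{3,4\}$, then $\Gamma$ is either trivial or the universal cover of $\mathrm{SL}_2(\mathbb R)$.*
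3. *If the instrument is complete and the maps $N_v$ of one model lie in a smooth two-parameter family, the counterfactuals agree for every $m$.*

Part 1 is the classical control function argument, included for comparison. Part 3 covers, for example, scalar $U$ that is conditionally Gaussian with mean and variance depending on $V$.

The main result is that the exception in part 2 occurs.

**Theorem 2 (Non-identifiability).** *For every $m\ge2$ and $n\ge1$ there are two observationally equivalent flow models with the following properties.*

1. *Both have common support, $Z$ is standard normal on $\mathbb R^m$, and the joint law of $(V,U)$ is the same in both.*
2. *In the first model $f_a(u)=u$. In the second, $a\mapsto\tilde f_a(u)$ is nonconstant for every $u$.*
3. *The instrument is complete if $m\ge3$ and boundedly complete if $m=2$.*

Table 1 combines the theorems.

| Conditions on the instrument | $m=1$ | $m=2$ | $m\ge3$ |
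|---|:-:|:-:|:-:|
| Common support | yes | no | no |
| Common support and bounded completeness | yes | no | no |
| Common support and completeness | yes | **yes** | **no** |

*Table 1: Identification of counterfactuals in flow models, for every outcome dimension.*

Braun et al. (2025) evaluate a predictor by its cf-MSE. This is its mean squared counterfactual error at a treatment $A'$ drawn independently from the law of $A$.

**Corollary 1 (Lower Bound).** *For each pair of models in Theorem 2 there is a $\Delta>0$ such that every estimator, at every sample size, has expected cf-MSE at least $\Delta$ in one of the two models.*

## 4. Construction of the Counterexample

We describe the construction for $n=1$ and $m\in\{2,3\}$. The other cases follow by adding independent coordinates.

### 4.1 Treatment Noise with Values in a Group

Let $G\cong\mathbb R^m$ be a Lie group of increasing diffeomorphisms of $\mathbb R$, with a probability measure $\mu$ that has a smooth positive density. Let $\mathcal A\cong\mathbb R^m$ be the treatment space and $H:\mathcal A\to G$ a smooth map.

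Call a diffeomorphism $F:G\to\mathcal A$ **admissible** if

$$\Theta_F(v)=H(F(v))^{-1}v$$

is a $\mu$-preserving diffeomorphism of $G$. For $H=\mathrm{id}$, this is a measure-preserving analogue of the complete mappings of Hall and Paige (1955).

A smooth family $(F_z)$ of admissible maps gives two models, with $V,\tilde V\sim\mu$:

$$
\begin{aligned}
A&=F_Z(V), & U&=V(\varepsilon), & Y&=U,\\
A&=F_Z\Theta_{F_Z}^{-1}(\tilde V), & \tilde U&=\tilde V(\varepsilon), & Y&=H(A)(\tilde U).
\end{aligned}\tag{1}
$$

They are observationally equivalent. Indeed, $\tilde V=\Theta_{F_Z}(V)$ has law $\mu$, is independent of $(Z,\varepsilon)$, and satisfies $H(A)\tilde V=V$.

The difficulty is to find enough admissible maps for common support and completeness. Translations cannot work, because $H(A)=V-\tilde V$ would have conditional mean zero. Any nonzero homomorphism $G\to\mathbb R$ creates a similar obstacle.

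### 4.2 Two Treatments

Let $S=\{(\lambda,\beta):\lambda>0\}$ be the group of affine maps $u\mapsto\lambda u+\beta$. Represent $s\in S$ by

$$M_s=\lambda^{-1/2}\begin{pmatrix}\lambda&\beta\\0&1\end{pmatrix},\qquad \|M_s\|^2=\frac{\lambda^2+\beta^2+1}{\lambda},$$

where $\|\cdot\|$ is the Frobenius norm.

Call a density $\rho$ on $S$ **regular** if it equals $e^{-\|M_s\|^2}$ times a positive smooth function that, together with each of its derivatives, is bounded by a polynomial in $\|M_s\|$. For families of densities, this includes derivatives in the parameters, locally uniformly. Since $\lambda,1/\lambda,|\beta|\le\|M_s\|^2$, a regular density extends by zero to a Schwartz function on $\mathbb R^2$.

Write $s=x(\cos\theta,\sin\theta)+y(-\sin\theta,\cos\theta)$. Let $p$ be the marginal distribution function of $x$ under $\rho$, and $q$ the conditional distribution function of $y$ given $x$. The Rosenblatt (1952) transform $R_\theta(s)=(p,q)$ is a diffeomorphism from $S$ to $(0,1)^2$ that sends $\rho$ to the uniform law. Differentiation under the integral shows that it is smooth in $\theta$ and in the parameters of $\rho$.

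Let $\iota(p,q)=(1-p,1-q)$. For a compactly supported, area-preserving diffeomorphism $\Phi$ of $(0,1)^2$, define

$$T=R_\theta^{-1}\,\iota\,\Phi\,R_\theta,\qquad B(s)=\frac{\lambda(Ts)}{\lambda(s)}\,DR_\theta(Ts)\,DR_\theta(s)^{-1}.\tag{2}$$

The map $T$ preserves $\rho$, and $B(s)$ is lower triangular with positive diagonal. Call $\Phi$ **good** for $(\rho,\theta)$ if

$$\det\big(B(s)+D\Phi(R_\theta s)\big)>0\qquad\text{for all }s\in S.\tag{3}$$

This holds automatically outside the support of $\Phi$. Hence the identity is good. Goodness also survives small changes of the parameters and $C^1$-small changes of $\Phi$ within a fixed compact set.

**Lemma 1 (Planar Maps).** *Let $\rho$ be regular.*

1. *If $\Phi$ is good, then $s\mapsto s\,T(s)^{-1}$ is a diffeomorphism of $S$.*
2. *For all $s_0,\tilde s_0\in S$ there are an angle $\theta$ and a smooth path $(\Phi^\tau)_{0\le\tau\le1}$ of good maps, supported in one compact set, such that $\Phi^0=\mathrm{id}$ and the map $T$ built from $\Phi^1$ sends $s_0$ to $\tilde s_0$.*

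For $m=2$ take $G=\mathcal A=S$, $H=\mathrm{id}$ and $\mu\propto e^{-\|M_s\|^2}d\lambda\,d\beta$. The maps in part 1 are then admissible. We write $F_*$ for the one with $\theta=0$ and $\Phi=\mathrm{id}$.

### 4.3 Three Treatments

Let $G$ consist of the increasing diffeomorphisms $v$ of $\mathbb R$ for which some $M_v\in\mathrm{SL}_2(\mathbb R)$ sends $(\cos x,\sin x)$ to a positive multiple of $(\cos v(x),\sin v(x))$ for every $x$. This is the universal cover of $\mathrm{SL}_2(\mathbb R)$. It is unimodular and its Lie algebra is perfect. Each $v\in G$ satisfies

$$v'(x)=|M_v(\cos x,\sin x)^\top|^{-2},\qquad |v(x)-x-v(0)|<\pi.\tag{4}$$

The group contains the translations $\kappa_c(x)=x+c$. We identify the stabilizer of $0$ with $S$ through the matrices $M_s$, so that $s'(0)=1/\lambda$. Every element is uniquely of the form $\kappa_cs$, and thus $G\cong\mathbb R^3$. Put

$$\mathcal A=\mathbb R\times S,\qquad H(c,\sigma)=\kappa_c\,\sigma\,\kappa_{-c},\qquad \mu(dv)\propto e^{-v(0)^2-\|M_v\|^2}\,dv,$$

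where $dv$ is Haar measure.

We cut $G$ into planes and use Lemma 1 in each. For $t\in\mathbb R$, let

$$J_t(c,s)=\kappa_c\,s\,\kappa_{c+t}.$$

This is a diffeomorphism from $\mathbb R\times S$ to $G$. Its inverse is found by solving

$$c=v(-c-t),\tag{5}$$

which has a unique solution, smooth in $(v,t)$, because $c-v(-c-t)$ has derivative greater than one.

Let $\rho_{t,c}$ be the conditional density of $s$ given $c$ under $\mu$ in these coordinates. Appendix A.2 shows that this is a regular family.

Now take a smooth family $(\Phi_c)$, equal to the identity outside a compact subset of $\mathbb R\times(0,1)^2$, with $\Phi_c$ good for $(\rho_{t,c},\theta)$. Let $T_c$ be the corresponding maps in (2), and define

$$F(J_t(c,s))=\big(c,\ s\,T_c(s)^{-1}\big).\tag{6}$$

By Lemma 1, $F$ is a diffeomorphism. Direct multiplication gives $\Theta_F(J_t(c,s))=J_t(c,T_c(s))$, so $F$ is admissible. We write $F_*$ for the case $t=\theta=0$ and $\Phi_c=\mathrm{id}$.

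The maps (6) can send any $v$ to any $a$, which provides common support. Small volume-preserving perturbations of $F_*$ provide completeness. Appendix A.2 joins these maps into one smooth family $(F_z)$.

## 5. Discussion

When the treatment flow is learned, a general identification guarantee under common support and completeness extends to two treatments and no further. Beyond that, smoothness and exact knowledge of the noise distribution do not restore it. The first model in Theorem 2 is linear with zero effect, so separable IV methods identify it when $m\ge3$. Enlarging the class to monotone outcome functions loses this identification.

Two further assumptions each restore the guarantee. One is low-dimensional confounding, as in part 3 of Theorem 1. The other is that both treatment flows are triangular in the same order, in which case the proof of part 1 applies.

The counterexample is a worst case. Its confounding has an exact symmetry, as Theorem 1 requires, and its treatment flow varies intricately with the instrument. It does not show that Flow IV fails on typical data. Theorem 1 assumes common support in both models, and we leave open whether assuming it in the true model alone suffices.

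## Appendix A. Technical Proofs

### A.1 Identifiability

We use the following theorem of Palais (1957, Chapter IV). A finite-dimensional Lie algebra of complete smooth vector fields on a manifold is the algebra of infinitesimal generators of a smooth effective action of a connected Lie group.

An *evaluation* is a functional $X\mapsto X^{(i)}(u)$ on maps $\mathbb R^n\to\mathbb R^n$. Evaluations span the dual of every finite-dimensional space of such maps.

**Lemma 2.** *Let $\Gamma$ be generated by a smooth family $(\gamma_a)_{a\in\mathbb R^m}$ in $\mathcal T$ with $\gamma_0=\mathrm{id}$. Suppose that, for some $N\in\mathcal T$, the set $\Gamma N$ lies in a smooth $r$-parameter family. Then $\Gamma$ is a connected Lie group of dimension at most $r$ acting smoothly on $\mathbb R^n$.*

*Proof.* Let $\mathfrak g$ be the set of vector fields $\dot\alpha(0)$, where $\alpha$ is a smooth curve in $\Gamma$ with $\alpha(0)=\mathrm{id}$. Multiplying, rescaling and conjugating curves shows that $\mathfrak g$ is a vector space invariant under pushforward by $\Gamma$.

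Suppose that $\alpha_1,\dots,\alpha_d$ give linearly independent fields, and set $\Pi(t)=\alpha_1(t_1)\cdots\alpha_d(t_d)$. There is a vector $e$ of $d$ evaluations for which $t\mapsto e(\Pi(t)N)$ has invertible derivative at $0$. Thus $e(\Gamma N)$ has an interior point in $\mathbb R^d$. It also lies in a smooth image of an open subset of $\mathbb R^r$, so $d\le r$. Hence $\dim\mathfrak g\le r$.

For $X\in\mathfrak g$, the curve $\alpha(t)_*X$ stays in the finite-dimensional space $\mathfrak g$. Its derivative at $0$ is $-[\dot\alpha(0),X]$, so $\mathfrak g$ is a Lie algebra.

Now take $d=\dim\mathfrak g$. The fields $X_i(t)=\partial_i\Pi(t)\circ\Pi(t)^{-1}$ belong to $\mathfrak g$, depend smoothly on $t$, and form a basis for small $t$. Given $X\in\mathfrak g$, solve $\sum_i\dot t_iX_i(t)=X$ with $t(0)=0$. Then $\Pi(t(\tau))$ is the flow of $X$ on all of $\mathbb R^n$ for small $|\tau|$. Therefore $X$ is complete and its flow lies in $\Gamma$. By Palais's theorem, these flows generate a connected Lie group $\Gamma'\subset\Gamma$.

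Finally, $\partial_t\gamma_{ta}\circ\gamma_{ta}^{-1}$ is a smooth curve in $\mathfrak g$. Integrate it in $\Gamma'$, starting at the identity. By uniqueness for differential equations on $\mathbb R^n$, the solution is $\gamma_{ta}$. Thus $\gamma_a\in\Gamma'$ and $\Gamma'=\Gamma$. ∎

**Lemma 3.** *Let $\Gamma\subset\mathcal T$ be a connected Lie group acting smoothly. Then $\Gamma$ is contractible. There is a map $\Omega:\mathcal T\to\Gamma$, continuous along smooth families, with $\Omega(\gamma N)=\gamma\,\Omega(N)$ for all $\gamma\in\Gamma$ and $N\in\mathcal T$.*

*Proof.* We use induction on $\dim\Gamma$. The trivial group needs no argument.

Otherwise, let $i$ be the first coordinate changed by some element of $\Gamma$, and let $u$ be a point where it is changed. All elements fix the earlier coordinates. Hence

$$\gamma\cdot x=\gamma^{(i)}(u^{(1)},\dots,u^{(i-1)},x)$$

is an action on $\mathbb R$ by increasing maps. The orbit $I$ of $u^{(i)}$ is an open interval, and its stabilizer $\Gamma_1$ has codimension one. The bundle $\Gamma\to I$ has a continuous section $\varsigma$, so $\Gamma$ is homeomorphic to $I\times\Gamma_1$. In particular, $\Gamma_1$ is connected. Induction gives contractibility and a map $\Omega_1$ for $\Gamma_1$.

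For $N\in\mathcal T$, let $w$ be the preimage of $(u^{(1)},\dots,u^{(i-1)})$ under the first $i-1$ components of $N$. Let $x(N)$ be the median of $N^{(i)}(w,\varepsilon^{(i)})$ conditional on this variable lying in $I$. It is continuous along smooth families. Since $\gamma$ leaves $w$ unchanged and maps $I$ increasingly onto itself, $x(\gamma N)=\gamma\cdot x(N)$. Define

$$\Omega(N)=\varsigma(x(N))\;\Omega_1\big(\varsigma(x(N))^{-1}N\big).$$

We have $\varsigma(x(\gamma N))=\gamma\,\varsigma(x(N))\,\gamma_1$ for some $\gamma_1\in\Gamma_1$. Substituting this and using the equivariance of $\Omega_1$ gives $\Omega(\gamma N)=\gamma\,\Omega(N)$. ∎

**Proof of Theorem 1.** An element $N\in\mathcal T$ is determined by the law of $N(\varepsilon)$, through its successive conditional quantile functions. Put $\hat N_v=f_0^{-1}\tilde f_0\tilde N_v$. Equality of the conditional laws of $Y$ given $(Z,A)$ then gives

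$$N_{F_z^{-1}(a)}=\gamma_a\,\hat N_{\tilde F_z^{-1}(a)}\tag{7}$$

for almost all $(z,a)$, and by continuity for all.

*Part 1.* For $m=1$, the monotone map $\tilde F_z^{-1}F_z$ sends the law of $V$ to that of $\tilde V$. Its orientation is constant in $z$, so it equals a fixed map $\Theta$. Equation (7) becomes $\gamma_{F_z(v)}=N_v\hat N_{\Theta(v)}^{-1}$. Fix $v$ and vary $z$. Common support shows that $\gamma_a$ is constant, hence equal to $\gamma_0=\mathrm{id}$.

*Parts 2 and 3.* Let $\mathcal N=\{N_v:v\in\mathbb R^m\}$ and define $\hat{\mathcal N}$ likewise. Fix $a$ in (7) and vary $z$. Common support in both models gives $\mathcal N=\gamma_a\hat{\mathcal N}$. Taking $a=0$ shows that $\hat{\mathcal N}=\mathcal N$, so $\Gamma\mathcal N=\mathcal N$.

By Lemmas 2 and 3, $\Gamma$ is a contractible Lie group of dimension at most $m$. Under the hypothesis of part 3, applied to the first model after relabelling, its dimension is at most two.

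Let $\ell$ be a linear functional on its Lie algebra $\mathfrak g$ that vanishes on $[\mathfrak g,\mathfrak g]$. Since $\Gamma$ is simply connected, $\ell$ is the derivative of a homomorphism $\chi:\Gamma\to\mathbb R$. Set

$$\psi(a)=\chi(\gamma_a)=\int_0^1\ell\big(\partial_t\gamma_{ta}\circ\gamma_{ta}^{-1}\big)\,dt.$$

The functional $\ell$ is a finite linear combination of evaluations. By property 3 of a flow model, $\psi$ therefore grows at most polynomially, and $\psi(A)$ is integrable.

Define $V=F_Z^{-1}(A)$ and $\tilde V=\tilde F_Z^{-1}(A)$ on one probability space. Each of them is independent of $Z$. Applying $\chi\circ\Omega$ to (7) yields

$$\psi(A)=W-\tilde W,\qquad W=\chi(\Omega(N_V)),\quad \tilde W=\chi(\Omega(\hat N_{\tilde V})).$$

The two terms need not be integrable, so we truncate, as in Simons (1977). Let $[x]_L$ be $x$ clipped to $[-L,L]$. The difference $[W]_L-[\tilde W]_L$ has constant conditional mean given $Z$ and is dominated by $|\psi(A)|$. Letting $L\to\infty$ shows that $\mathbb E[\psi(A)\mid Z]$ is constant.

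Completeness and continuity imply that $\psi$ is constant, and $\psi(0)=0$. So $\chi$ vanishes on the generators of $\Gamma$, and $\ell=0$. Hence $\mathfrak g$ is perfect.

Lie algebras of dimension at most two are solvable, so a perfect one is zero. By the Levi decomposition, the only nonzero perfect real Lie algebras of dimension at most four are $\mathfrak{sl}_2(\mathbb R)$ and $\mathfrak{su}(2)$. Contractibility excludes the latter. ∎

### A.2 Non-identifiability

**Proof of Lemma 1.** Write $R=R_\theta$.

*Part 1.* The equation $\sigma=s\,T(s)^{-1}$, with $\sigma=(\lambda_\sigma,\beta_\sigma)$, is equivalent to the vector equation

$$s=\lambda_\sigma T(s)+(0,\beta_\sigma).$$

Differentiating gives $(I-\lambda_\sigma DT)\,ds=T(s)\,d\lambda_\sigma+(0,d\beta_\sigma)$. The vectors $T(s)$ and $(0,1)$ are independent. Also, by (2),

$$I-\lambda_\sigma DT(s)=\lambda_\sigma\,DR(Ts)^{-1}\big(B(s)+D\Phi(Rs)\big)DR(s).$$

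So (3) makes $s\mapsto\sigma$ a local diffeomorphism.

Suppose first that $\Phi=\mathrm{id}$, and fix $\sigma$. Left multiplication $L_\sigma$ is a positive dilation followed by a translation, and it maps $S$ onto itself. Thus $RL_\sigma R^{-1}$ is a triangular increasing bijection of the square. The preimages of $\sigma$ correspond to the fixed points of $RL_\sigma R^{-1}\iota$. The first component of this map is a decreasing bijection of $(0,1)$ in $p$. For fixed $p$, the second is a decreasing bijection in $q$. Hence there is exactly one fixed point, and $s\mapsto\sigma$ is a diffeomorphism.

For any good $\Phi$, the map $s\mapsto\sigma$ agrees with this diffeomorphism outside a compact set. It is therefore a proper local diffeomorphism, hence a covering. Since $S$ is simply connected, it is a diffeomorphism.

*Part 2.* Let $p_\theta$ be the first component of $R_\theta$. Since $p_{\theta+\pi}=1-p_\theta$, the intermediate value theorem gives a $\theta$ with $p_\theta(s_0)+p_\theta(\tilde s_0)=1$. Then

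$$R(s_0)=(p_0,q_0),\qquad \iota R(\tilde s_0)=(p_0,q_1).$$

It remains to move $(p_0,q_0)$ to $(p_0,q_1)$ through good maps. We use a logarithmic cutoff, a standard device for preserving open conditions on derivatives (see Bär and Hanke, 2022).

Choose $h\in C_c^\infty(0,1)$ equal to $q_1-q_0$ between $q_0$ and $q_1$. Choose a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\delta\le1$, the Hamiltonian

$$p\,h(q)\,\omega(\delta\log|p|)$$

is smooth and compactly supported on $\mathbb R\times(0,1)$. Its flow preserves area and takes $(0,q_0)$ to $(0,q_1)$ at time one.

For an initial point $(p,q)$ with $p\ne0$, put $w=\delta\log|p|$ and write the trajectory as $(pe^L,Q)$. Then $L(0)=0$, $Q(0)=q$ and

$$\dot L=-h'(Q)\,\omega(w+\delta L),\qquad \dot Q=h(Q)\,(\omega+\delta\omega')(w+\delta L).$$

The solution is smooth in $(\tau,q,w,\delta)$, including at $\delta=0$. For $\tau\le1$ we have $|L|\le\|h'\|_\infty$. Thus the solution is locally constant in $w$ outside a fixed compact interval. It is stationary for $q\notin\operatorname{supp}h$.

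The diagonal entries of the Jacobian of the flow are

$$d_{11}=e^L(1+\delta\,\partial_wL),\qquad d_{22}=\partial_qQ.$$

At $\delta=0$ both are positive, because $Q$ is then a one-dimensional flow. By compactness, both are positive for all $\tau\in[0,1]$ and all initial points once $\delta$ is small. This extends to $p=0$ by continuity, since the lower bound is uniform. Fix such a $\delta$.

Conjugate the flow by $(p,q)\mapsto(p_0+\delta'p,q)$ to obtain $\Phi^\tau$. For small $\delta'$ it is supported in a fixed compact subset of the square. Conjugation leaves $d_{11}$ and $d_{22}$ unchanged and makes the upper right entry $d_{12}$ of order $\delta'$. As $\det D\Phi^\tau=1$,

$$\det(B+D\Phi^\tau)=1+B_{11}B_{22}+B_{11}d_{22}+B_{22}d_{11}-B_{21}d_{12}.$$

On the support, $s$ and $T(s)$ stay in compact sets independent of $\delta'$, so $B_{21}$ is bounded. The determinant is at least $1-O(\delta')$, which proves (3) for small $\delta'$. ∎

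**Regularity of $\rho_{t,c}$.** In the coordinates $\kappa_cs$, Haar measure is invariant under translation of $c$ and right multiplication of $s$. It is therefore proportional to $\lambda^{-1}dc\,d\lambda\,d\beta$.

Fix $c_0$ and write $J_t(c,s)\kappa_{-c_0-t}=\kappa_{\bar c}\bar s$, so that $\bar c=c+s(c-c_0)$. At $c=c_0$ we have $(\bar c,\bar s)=(c_0,s)$ for all $s$, and $\partial_c\bar c=1+1/\lambda$. This is the Jacobian determinant. By right invariance of Haar measure,

$$\rho_{t,c}(s)\propto\frac{1+\lambda}{\lambda^2}\,e^{-(c+s(c+t))^2}\,e^{-\|M_s\|^2}.$$

The number $s(x)$ is the argument of the vector $M_s(\cos x,\sin x)^\top$, whose length is at least $\|M_s\|^{-1}$. Its derivatives in $(x,\lambda,\beta)$ are thus bounded by polynomials in $\|M_s\|$, and the family is regular. The same formula and (4) show that $\mu$ is finite and that $v(0)$ and $\|M_v\|$ have all moments under $\mu$.

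We now collect the admissible maps that the instrument will select. A **patch** is a smooth family $(F_\zeta)$ of admissible maps, indexed by $\zeta\in\mathbb R^m$ with $|\zeta|\le2$, together with a smooth path of admissible maps from $F_*$ to $F_0$. Its *members* are the maps with $|\zeta|<1$. A family defined only near $\zeta=0$ can be rescaled to this form, and it may ignore some coordinates of $\zeta$.

**Lemma 4.** *For $m\in\{2,3\}$ there are countably many patches such that every $(v,a)\in G\times\mathcal A$ satisfies $F(v)=a$ for some member $F$.*

*Proof.* Let $m=3$, and fix $v_0$ and $a_0=(c_0,\sigma_0)$. Put $t=-c_0-v_0^{-1}(c_0)$. By (5), $v_0=J_t(c_0,s_0)$ for some $s_0$.

Apply Lemma 1 to $\rho_{t,c_0}$ with $\tilde s_0=\sigma_0^{-1}s_0$. The resulting path $\Phi^\tau$ remains good for $c$ near $c_0$. Choose a smooth bump function $b:\mathbb R\to[0,1]$ supported there, with $b(c_0)=1$, and set $\Phi_c=\Phi^{b(c)}$. The map (6) then sends $v_0$ to $a_0$. We join it to $F_*$ by first scaling $b$ to zero and then moving $(t,\theta)$ to $(0,0)$.

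To obtain a patch, replace $t$ by $t+\zeta_3$. Also follow $\Phi_c$ by the time-$b(c)$ flow of a compactly supported Hamiltonian field that is linear in $(\zeta_1,\zeta_2)$ and equals this vector near $(p_0,q_1)$. The maps remain good for small $\zeta$.

The parameters $\zeta_1,\zeta_2$ keep $c$ fixed and move $T_{c_0}(s_0)$ in independent directions. By (5), $\partial c/\partial\zeta_3\ne0$. Hence $(\zeta,v)\mapsto(v,F_\zeta(v))$ is a local diffeomorphism at $(0,v_0)$, and the members cover a neighbourhood of $(v_0,a_0)$. Countably many such neighbourhoods cover $G\times\mathcal A$.

For $m=2$, use the same argument with $c$, $t$ and $\zeta_3$ omitted. ∎

The next lemma is the source of completeness. For $m=2$, it holds with any regular density as $\mu$. Derivatives of integrable functions are taken as distributions.

**Lemma 5.** *Suppose that $H$ is a local diffeomorphism at $a_0$. There are a neighbourhood $O$ of $a_0$ and countably many patches, whose maps agree with $F_*$ outside a compact set, with the following property. Let $\varphi$ be locally integrable on $\mathcal A$, and suppose that every member $F$ satisfies*

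$$\int(\varphi\circ F-\varphi\circ F_*)\,d\mu=0.\tag{8}$$

*Then $X(\varphi\circ H^{-1})$ is constant on $H(O)$ for every left-invariant vector field $X$ on $G$.*

*Proof.* Write $\Theta=\Theta_{F_*}$ and $\xi(v)=H(F_*(v))=v\,\Theta(v)^{-1}$. Choose coordinates $x$ centred at $F_*^{-1}(a_0)$ in which $\mu$ is Lebesgue measure. Such coordinates are obtained by integrating the density along one axis. Let $D$ be a small coordinate ball with $\xi$ a diffeomorphism near its closure, and put $\phi=\varphi\circ H^{-1}$ on $\xi(D)$.

*The perturbations.* For a volume-preserving diffeomorphism $\Lambda$ compactly supported in $D$, put

$$\xi_\Lambda(x)=x\,\Theta(\Lambda x)^{-1},$$

with the product taken in $G$. If $\Lambda$ is sufficiently $C^1$-close to the identity, then $\xi^{-1}\xi_\Lambda$ is a compactly supported diffeomorphism of $D$. Define $F_\Lambda=F_*\xi^{-1}\xi_\Lambda$ on $D$ and $F_\Lambda=F_*$ elsewhere. This map is admissible, since $\Theta_{F_\Lambda}=\Theta\Lambda$.

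A traceless linear vector field agrees near $0$ with a divergence-free field compactly supported in $D$. To see this, write it as the divergence of a skew matrix field and cut off that matrix field. Let $\mathcal L$ consist of the identity and the short-time flows of such fields, for a basis of the traceless matrices. Every $\Lambda\in\mathcal L$ fixes $0$, and the matrices $D\Lambda(0)$ span all $m\times m$ matrices.

For $i<j$ and $\eta$ in a countable dense subset of $C_c^\infty(D)$, let $\Psi_\tau$ be the flow of the divergence-free field $(\partial_j\eta)e_i-(\partial_i\eta)e_j$. Our patches are the families $F_{\Lambda\Psi_\tau}$, with $\Lambda\in\mathcal L$ and $\tau$ small.

*The first variation.* Assume for now that $\phi$ is smooth. Put $\Xi(x,y)=\phi(x\,\Theta(\Lambda y)^{-1})$ and $C_{ij}(x)=\Xi_{x_iy_j}(x,x)$. Integration by parts gives

$$
\begin{aligned}
\frac{d}{d\tau}\Big|_{0}\int_D\phi(\xi_{\Lambda\Psi_\tau}(x))\,dx
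&=\int_D\big(\partial_j\eta\;\Xi_{y_i}(x,x)-\partial_i\eta\;\Xi_{y_j}(x,x)\big)\,dx\\
&=\int_D\eta\,(C_{ij}-C_{ji})\,dx.
\end{aligned}\tag{9}
$$

Let $(X_i^R)$ and $(X_j^L)$ be bases of the right- and left-invariant fields, and let $K$ be the matrix with entries $X_i^RX_j^L\phi$. The chain rule gives

$$C(x)=P(x)^\top K(\xi_\Lambda(x))\,Q(\Lambda x)\,D\Lambda(x).\tag{10}$$

Here $P$ expresses the coordinate fields in the right-invariant basis, and $Q$ is the derivative of $y\mapsto\Theta(y)^{-1}$ in the left-invariant basis. Both are smooth and invertible.

The density of the pushforward of $dx$ under $\xi_{\Lambda\Psi_\tau}$ is smooth, and it varies with $\tau$ only on a compact subset of $\xi(D)$. Thus each end of (9) pairs $\phi$ with a fixed test function. The identity therefore extends to locally integrable $\phi$, with (10) read as an identity of distributions.

By (8), the left side of (9) vanishes. Since the functions $\eta$ are dense, (10) is symmetric for every $\Lambda\in\mathcal L$.

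*The linear system.* After the changes of variables $g=\xi_\Lambda(x)$, these symmetry conditions form a finite linear system for $K(g)$ with smooth coefficients. We claim that it is injective at $g=\xi(0)$.

Indeed, for a solution $K_0$ at that point, put $C_0=P(0)^\top K_0Q(0)$. Then $C_0E$ is symmetric for every matrix $E$. Taking $E=xy^\top$ shows that $C_0x$ is parallel to every nonzero $y$. As $m\ge2$, this forces $C_0=0$, and hence $K_0=0$.

The system thus has a smooth left inverse near $\xi(0)$, so the distribution $K$ vanishes there. Every first derivative of $X_j^L\phi$ is then zero, which proves the claim on a small connected neighbourhood. ∎

**Proof of Theorem 2.** We first take $n=1$ and $m\in\{2,3\}$.

*Step 1: The patches.* For $m=2$, $H$ is the identity. For $m=3$, the map $\sigma\mapsto H(c_0,\sigma)$ is an immersion. Moreover, the function

$$H(c,\sigma)(c_0)=c+\sigma(c_0-c)$$

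has $\sigma$-derivative zero and $c$-derivative $1-1/\lambda$ at $c=c_0$. Hence $H$ is a local diffeomorphism wherever $\lambda\ne1$.

Cover $S$ (for $m=2$) or $\{\lambda\ne1\}$ (for $m=3$) by countably many neighbourhoods from Lemma 5. Take their patches and those of Lemma 4.

For $m=3$ we need one more map, to compare the regions $\lambda>1$ and $\lambda<1$. When $\theta=0$, the coordinate $p$ is an increasing function of $\lambda$. Whatever the regular density, the probability that $s\,T(s)^{-1}$ has $\lambda>1$ is then

$$\nu(\Phi)=\text{area of }\{(p,q):p+\Phi^{(1)}(p,q)>1\}.$$

In particular $\nu(\mathrm{id})=1/2$.

Apply the planar case of Lemma 5 with density $\rho_{0,0}$, the point $(1,0)$ and $\varphi=\mathbf 1\{\lambda>1\}$. Its conclusion fails for this $\varphi$, so (8) fails for some member. The perturbations in that proof correspond to $\Phi=R_0\Lambda\Psi_\tau R_0^{-1}$ and can be taken small enough to be good. We obtain a smooth path $\Phi^\tau$ of good maps, starting at the identity, with $\nu(\Phi^1)\ne1/2$.

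This path is good for $\rho_{0,c}$ on some interval $|c|\le2c_1$. Use (6) with $t=\theta=0$ and $\Phi_c=\Phi^{b(c)}$, where $b=1$ on $[-c_1,c_1]$ and $b=0$ outside a slightly larger interval. If the transition regions are narrow enough, the resulting map $F^\sharp$ satisfies

$$\mu\{\lambda(F^\sharp)>1\}\ne\tfrac12=\mu\{\lambda(F_*)>1\}.\tag{11}$$

Add $F^\sharp$ as a constant patch.

*Step 2: One smooth family.* Enumerate the patches as $(F^j_\zeta)$. Choose disjoint closed balls of radius $3$ in $\mathbb R^m$, with centres $z_j\to\infty$. For $z=z_j+\zeta$, define $F_z$ as follows.

- For $|\zeta|\le2$, use $F^j_{b(|\zeta|)\zeta}$, where $b$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ near $2$.
- For $2\le|\zeta|\le3$, follow the path from $F_0^j$ back to $F_*$, reparametrized to be constant near both ends.

Outside the balls put $F_z=F_*$. This is a smooth family of admissible maps. Let $Z$ be standard normal and form the models (1).

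They are observationally equivalent and have the same noise law. For every $u$, the value $H(a)(u)$ is nonconstant in $a$.

Lemma 4 gives common support in the first model. For the second, given $(\tilde v,a)$, choose $z$ with $F_z(H(a)\tilde v)=a$. Then $\Theta_{F_z}(H(a)\tilde v)=\tilde v$, as required.

*Step 3: Growth and moments.* Identify $S$ with $\mathbb R^2$ through $(\lambda-1/\lambda,\beta)$. In these coordinates, $H(a)(u)$, its inverse in $u$, and their first derivatives grow at most polynomially.

The $S$-component $\sigma$ of $A$ satisfies $\|M_\sigma\|\le\|M_V\|\,\|M_{\tilde V}\|$, so it has all moments.

For $m=3$, equations (4) and (5) give $|2c+t-v(0)|<\pi$ for the maps (6). The maps of Lemma 5 change $c$ by a bounded amount. Hence all maps in patch $j$ and its path satisfy $|c|\le|v(0)|+C_j$ for some constant $C_j$. Choose the centres so that $|z_j|\ge C_j+3$. Then $|c|\le|V(0)|+|Z|+\pi$, and $c$ has all moments. Both models are therefore flow models.

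*Step 4: Completeness.* Let $\varphi(A)$ be integrable with $\mathbb E[\varphi(A)\mid Z]=0$. Since $F_z=F_*$ on a set of positive probability, $\varphi\circ F_*$ is $\mu$-integrable with integral zero. In particular, $\varphi$ is locally integrable.

In each patch from Lemma 5, equation (8) holds for almost every parameter value. Its left side is continuous in the parameter, because the treatment density varies smoothly and only on a compact set. So (8) holds for every member.

Let $m=2$. By Lemma 5, $\lambda\partial_\lambda\varphi$ and $\lambda\partial_\beta\varphi$ are constant on $S$. The relation $[\lambda\partial_\lambda,\lambda\partial_\beta]=\lambda\partial_\beta$ forces the second constant to vanish. Thus $\varphi$ is almost everywhere an affine function of $\log\lambda$. If $\varphi$ is bounded, it is constant and hence zero.

Let $m=3$, and write $\phi=\varphi\circ H^{-1}$ near a point with $\lambda\ne1$. Since $X\phi$ is constant for every left-invariant $X$, we have $[X,X']\phi=0$ for all left-invariant $X,X'$. These brackets span $\mathfrak{sl}_2(\mathbb R)$, so $\phi$ is locally constant. Therefore $\varphi$ is almost everywhere equal to one constant on $\{\lambda>1\}$ and another on $\{\lambda<1\}$. Its mean is zero under both $F_*$ and $F^\sharp$. By (11), both constants vanish.

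*Step 5: Higher dimensions.* For $n>1$, append independent standard normal outcome coordinates to both models. For $m>3$, append treatments $A''=Z''+V''$ with independent standard normal $Z''$ and $V''$. Only completeness needs checking.

Write $(Z',A')$ for the original block, and let $\varphi(A',A'')$ be integrable with conditional mean zero. For almost every $z''$, the function $a'\mapsto\mathbb E[\varphi(a',A'')\mid Z''=z'']$ is integrable under the law of $A'$ and has conditional mean zero given $Z'$. It vanishes almost everywhere by Step 4. Fubini's theorem and completeness of the Gaussian location family then give $\varphi=0$ almost everywhere. ∎

**Proof of Corollary 1.** The training sample and the query $(Z,A,Y,A')$ have the same joint law in both models. The correct answers are $Y$ and $Y'=\tilde f_{A'}\tilde f_A^{-1}(Y)$. Every prediction $\hat Y$ satisfies

$$|\hat Y-Y|^2+|\hat Y-Y'|^2\ge\tfrac12|Y-Y'|^2.$$

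One of the two risks is therefore at least $\Delta=\tfrac14\,\mathbb E\min\{1,|Y-Y'|^2\}$. The triple $(A,Y,A')$ has a positive density, and $Y-Y'$ is a continuous function of it that is not identically zero. Hence $\Delta>0$. ∎
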